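\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\def\R{{\mathbb{R}}}
\def\one{{\mathbf{1}}}
\def\K{{\mathcal{K}}}
\DeclareMathOperator{\RGA}{RGA}
\DeclareMathOperator{\IRGA}{IRGA}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On Exact Lower Bounds in Every Dimension for\\ the Inverse Relative Gain Array of\\ a Real Positive-Definite Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inverse relative gain array (IRGA) of a real symmetric positive-definite $n\times n$ matrix is known to be doubly-stochastic for $n\le 6$, and it can have negative entries for $n\ge7$. In this paper we determine how negative it can be. For every $n$, and for disjoint sets of $k$ row indices and $l$ column indices, we find the exact minimum of the sum of the corresponding block. The minimum is zero precisely when $k+l\ge n-4$. In all other cases it is negative, and we identify all the minimizing matrices. In particular, the least possible entry decreases with $n$ to $-0.0674\ldots$, and the largest possible absolute row sum is asymptotic to $\frac12\varphi^{-5/2}\sqrt n$, where $\varphi$ is the golden ratio. The proof reduces the problem in any dimension to one about $3\times3$ matrices and needs no machine computation.\\
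~\\
{\bf Keywords}: Doubly-Stochastic Matrices, Hadamard Product, Positive-Definite Matrices, Relative Gain Array, Sharp Inequalities.
\end{abstract}

\section{Introduction}

When a useful property holds only up to a certain dimension, the designer of a larger system needs to know whether it fails slightly or badly. This question arises for
\[
  \IRGA(G)=(G\circ G^{-1})^{-1},
\]
where $\circ$ is the Hadamard product and $G$ is a real symmetric positive-definite (PD) matrix of order $n$. The IRGA is the linear map that recovers the eigenvalues $\lambda$ of $G\Diag(\lambda)G^{-1}$ from its diagonal. Its rows and columns sum to one, so it is an averaging operator whenever its entries are nonnegative. This is guaranteed for $n\le6$ and for no larger $n$.

The goal of this paper is to replace the dimension restriction by a sharp inequality valid for all $n$. Our main result, Theorem~\ref{main}, gives the minimum over all PD matrices $G$ of the sum of any $k\times l$ block of $\IRGA(G)$ that does not meet the diagonal. The minimum is zero exactly when the block leaves at most four indices unused, and the bound $n\le6$ is the case $k=l=1$. When the minimum is negative, the theorem also describes every minimizer. For $n\ge7$ it has the following consequences.
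\begin{itemize}
\item The least possible entry of $\IRGA(G)$ is exactly
\[
  -\max_{1\le\sigma\le (n-4)/2}\ \frac{(\sigma-1)^2(n-4-2\sigma)}{2\sigma(n\sigma^2+n-4)},
\]
which exceeds $-0.0675$ for every $n$.
\item The largest possible absolute row sum is determined for each $n$. It is at most $1+\frac12\varphi^{-5/2}\sqrt n$, where $\varphi=(1+\sqrt5)/2$, and the coefficient of $\sqrt n$ is best possible.
\item The largest possible number of negative entries in a row is $n-6$.
\end{itemize}

After reviewing earlier work, we attach a $3\times3$ matrix to each block and derive a positivity test that involves only this small matrix. We then construct examples from the $3\times3$ case and prove that no $n\times n$ matrix does worse than they do.

\section{Background}

The relative gain array (RGA) was introduced by Bristol\,\cite{bristol} as a measure of interaction in process control, and it was studied as a matrix function by Johnson and Shapiro\,\cite{js}. For PD matrices, Fiedler had already shown that $G\circ G^{-1}\succeq I$\,\cite{f61} and had characterized the possible diagonals of the pair $G$, $G^{-1}$\,\cite{f64}.

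Uhlmann and Wang\,\cite{uw19} stated Uhlmann's conjecture that the IRGA of a PD matrix is nonnegative for $n\le6$. They proved it for $n\le4$ with a sum-of-squares certificate and exhibited a negative entry for $n=7$. The consequences for majorization are discussed in \cite{u23}. The same authors recently proved the full conjecture\,\cite{uw26} and determined the zero pattern of the IRGA for $n\le6$. They also showed that sufficiently high powers of the IRGA are doubly-stochastic in every dimension. To our knowledge, the possible size of the negative entries has not been determined for any $n\ge7$. Fiedler's inequality alone gives the lower bound $-1/2$ for an entry and the upper bound $\sqrt n$ for an absolute row sum.

The paper \cite{uw26} is the closest to ours, and we take from it both a trace inequality (Lemma~\ref{trace} below) and the idea of using that inequality in a continuation argument. There the matrix is deformed while one column of its IRGA is followed. This works through order five, and order six is reached by bordering. Here the matrix stays fixed, and a vector is moved within a three-dimensional space, which makes the argument independent of $n$. Our extremal matrices generalize the block pattern of the order-seven example in \cite[Example~3.9]{uw26}.

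\section{The IRGA and its Block Sums}

All matrices are real, and PD includes symmetry. Inequalities $>$ and $\ge$ between vectors are entrywise, $\succ$ and $\succeq$ refer to the semidefinite order, and $\one$ is a vector of ones. For a PD matrix $G$ we write
\[
  A=\RGA(G)=G\circ G^{-1},\qquad R=\IRGA(G)=A^{-1}.
\]
Both are unchanged by a {\em diagonal congruence} $G\mapsto DGD$, with $D$ diagonal and nonsingular. From $GG^{-1}=I$ we get $A\one=\one$. If $Y=G^{-1/2}\Diag(x)G^{1/2}$, then
\[
  x^TAx-x^Tx=\tr(YY^T)-\tr(Y^2)=\tfrac12\|Y-Y^T\|_F^2\ge0 .
\]
This is Fiedler's inequality, and so
\begin{equation}\label{basic}
  0\prec R\preceq I,\qquad R\one=\one .
\end{equation}
As an example, the matrix
\begin{equation}\label{example}
  \begin{bmatrix}2&1&2\\1&2&2\\2&2&3\end{bmatrix}
  \quad\text{has IRGA}\quad
  \frac1{39}\begin{bmatrix}20&7&12\\7&20&12\\12&12&15\end{bmatrix}.
\end{equation}
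We will see that spreading its third coordinate over many indices makes the $(1,2)$ entry almost as negative as an entry can be.

Fix a partition of $\{1,\dots,n\}$ into nonempty classes $V_1,V_2,V_3$ of sizes $(n_1,n_2,n_3)=(k,l,m)$. Let $P$ be the $n\times3$ matrix whose columns are the indicator vectors of the classes, and put
\begin{equation}\label{agg}
\begin{aligned}
  N&=P^TP=\Diag(k,l,m), &\qquad B&=P^TRP,\\
  Q&=NB^{-1}N, & L&=Q-N .
\end{aligned}
\end{equation}
Thus $B_{ab}$ is the sum of the entries of $R$ in $V_a\times V_b$, and the quantity to be minimized is $B_{12}$. By \eqref{basic} we have $0\prec B\preceq N$ and $B\one=N\one$. Hence $L\succeq0$ and $L\one=0$, so there are real numbers $p,q,r$ with
\begin{equation}\label{L}
  L=L(p,q,r):=\begin{bmatrix}p-r&r&-p\\ r&q-r&-q\\ -p&-q&p+q\end{bmatrix}.
\end{equation}
The three principal $2\times2$ minors of $L(p,q,r)$ are all equal to
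\begin{equation}\label{tau}
  \tau:=pq-r(p+q).
\end{equation}
Since $B=NQ^{-1}N$, the cofactor formula gives
\begin{equation}\label{B12}
  B_{12}=-\frac{kl\,(mr-\tau)}{\det Q},
\end{equation}
and expanding $\det(N+L)$ in principal minors of $L$ gives
\begin{equation}\label{detQ}
  \det Q=klm+lm(p-r)+km(q-r)+kl(p+q)+n\tau .
\end{equation}
The problem is therefore to decide which triples $(p,q,r)$ with $mr>\tau$ can occur.

\section{Certifying positivity of a vector}

For $w\in\R^n$ write $W=\Diag(w)$, and define the convex cones
\[
  \K=\{w\mid GW+WG\succeq0\},\qquad \K^\circ=\{w\mid GW+WG\succ0\}.
\]
The first is closed. The second is open and contains $\one$. Apart from its equality statement, the following lemma is essentially contained in \cite[Lemmas 3.1, 3.3 and 3.4]{uw26}. We include the argument for completeness.

\begin{lemma}\label{trace}
Let $w\in\K$ and $Z=\{i\mid w_i=0\}$.
\begin{enumerate}[(a)]
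\item We have $w\ge0$, and $G_{ij}=0$ for $i\in Z$, $j\notin Z$. In particular, $(Aw)_i=0$ for $i\in Z$.
\item If $w>0$ and $w\notin\K^\circ$, then
\[
  \sum_{j=1}^n\frac{(Aw)_j}{w_j}\le n-4 .
\]
If equality holds, then $WG-GW$ has rank two.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M=GW$ and $S=M+M^T\succeq0$, so that $S_{ij}=G_{ij}(w_i+w_j)$. The diagonal of $S$ shows that $w\ge0$. If $w_i=0$, then $S_{ii}=0$, so the $i$th row of $S$ vanishes and $G_{ij}w_j=0$ for all $j$. This proves (a).

For (b), let $U=M^{-1}M^T=W^{-1}G^{-1}WG$. Its trace is the sum to be estimated. Suppose that $Uz=\lambda z$ with $z\in\mathbb{C}^n$ nonzero, and let $\zeta=z^*Mz$. Then $\bar\zeta=z^*M^Tz=\lambda\zeta$, so $|\lambda|=1$ if $\zeta\ne0$. If $\zeta=0$, then $z^*Sz=0$, hence $Sz=0$ and $\lambda=-1$. Thus all eigenvalues of $U$ lie on the unit circle. One of them is $-1$, because $U+I=M^{-1}S$ is singular. Since $U$ is real and $\det U=1$, the algebraic multiplicity of $-1$ is even. It follows that $\tr U\le n-4$.

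In the case of equality, the eigenvalue $1$ has algebraic multiplicity $n-2$. It has no nontrivial Jordan block. Indeed, suppose that real vectors $z,z'$ satisfy $Uz=z$ and $Uz'=z'+z$. Then $(M^T-M)z=0$, and so
\[
  z^TMz=z^T(M^T-M)z'=0 .
\]
Hence $0=Sz=2Mz$, and $z=0$. Therefore $WG-GW=M(U-I)$ has rank two.
\end{proof}

\section{Certifying positivity from three averages}

The bound in Lemma~\ref{trace} depends on $n$. This dependence disappears when $Aw$ is positive and constant on each class.

\begin{definition}
The {\em lift} of $v\in\R^3$ is $\hat v=RPB^{-1}Nv\in\R^n$. We call $v$ {\em admissible} if $v>0$ and $Qv>0$, and for such $v$ we put
\[
  \Phi(v)=-\sum_{a=1}^3\frac{(Lv)_a}{v_a}.
\]
\end{definition}

The admissible vectors form a convex set containing $\one$, and the lift of $\one$ is $\one$. By \eqref{agg},
\begin{equation}\label{lift}
  P^T\hat v=Nv,\qquad A\hat v=PN^{-1}Qv .
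\end{equation}
That is, on the class $V_a$ the vector $\hat v$ has average $v_a$, and $A\hat v$ has the constant value $(Qv)_a/n_a$.

\begin{lemma}\label{path}
\begin{enumerate}[(a)]
\item If $v$ is admissible and $\hat v\in\K\setminus\K^\circ$, then $\Phi(v)\ge4$. If moreover $\Phi(v)=4$, then $\hat v=Pv$ and $\Diag(Pv)G-G\Diag(Pv)$ has rank two.
\item If $v$ is joined to $\one$ by a continuous path of admissible vectors on which $\Phi<4$, then $\hat v\in\K^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) we have $A\hat v>0$ by \eqref{lift}, so $\hat v>0$ by Lemma~\ref{trace}(a). Lemma~\ref{trace}(b) and the inequality between the arithmetic and harmonic means give
\[
  n-4\ \ge\ \sum_{a=1}^3\frac{(Qv)_a}{n_a}\sum_{j\in V_a}\frac1{\hat v_j}
  \ \ge\ \sum_{a=1}^3\frac{(Qv)_a}{v_a}\ =\ n-\Phi(v).
\]
If $\Phi(v)=4$, both inequalities are equalities. The second then forces $\hat v$ to be constant on each class, and the first gives the rank statement.

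In (b) the lifted path starts in the open set $\K^\circ$. If it left $\K^\circ$, its first point outside would lie in $\K\setminus\K^\circ$, contrary to (a).
\end{proof}

\section{The $3\times3$ case and its inflations}

We now construct the matrices that will turn out to be extremal. A symmetric $3\times3$ matrix with unit row sums is determined by its diagonal, so the range of the RGA on PD matrices of order three follows from \cite{f64}. We need part of that range in the following explicit form.

\begin{lemma}\label{three}
Let $p,q,r>0$ satisfy $\tau\ge2\sqrt{pqr}$, with $\tau$ as in \eqref{tau}. Then there is a $3\times3$ PD matrix $C$ with $\RGA(C)=I+L(p,q,r)$. If $\tau=2\sqrt{pqr}$, then $C$ is unique up to diagonal congruence.
\end{lemma}

\begin{proof}
We may restrict attention to $C$ with unit diagonal. Put $t=1/\det C$ and $x=t\,C_{12}C_{13}C_{23}$. The off-diagonal entries of $\RGA(C)$ are $x-tC_{ab}^2$, so the requirement is
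\begin{equation}\label{squares}
  tC_{12}^2=x-r,\qquad tC_{13}^2=x+p,\qquad tC_{23}^2=x+q .
\end{equation}
If \eqref{squares} holds, expanding $\det C$ gives $t=1+x+p+q-r$. Multiplying the three equations gives $tx^2=(x-r)(x+p)(x+q)$, which for this value of $t$ is equivalent to
\begin{equation}\label{quad}
  x^2-\tau x+pqr=0 .
\end{equation}
When $\tau=2\sqrt{pqr}$, this forces $x=\tau/2>0$. The squares and the nonzero product of $C_{12},C_{13},C_{23}$ are then determined, so $C$ is determined up to congruence by a diagonal matrix of signs.

For existence, let $x$ be the larger root of \eqref{quad} and let $t=1+x+p+q-r$. Since $\tau^2\ge4pqr\ge4\tau r$, we have $x\ge\tau/2\ge2r$. We can therefore define positive numbers $C_{12},C_{13},C_{23}$ by \eqref{squares}. Their product is $x/t$ by \eqref{quad}, and so $\det C=1/t>0$. Also $1-C_{12}^2=(1+p+q)/t>0$. Thus $C$ is PD and has the required RGA.
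\end{proof}

The equality case has a convenient parametrization. For $\alpha,\beta>0$ put $s=\alpha+\beta+2$ and
\begin{equation}\label{boost}
  C_{\alpha,\beta}=\begin{bmatrix}
  1+\alpha&\sqrt{\alpha\beta}&\sqrt{\alpha s}\\
  \sqrt{\alpha\beta}&1+\beta&\sqrt{\beta s}\\
  \sqrt{\alpha s}&\sqrt{\beta s}&s-1\end{bmatrix}.
\end{equation}
This matrix is PD, with leading minors $1+\alpha$, $s-1$ and $1$. Its inverse is obtained by changing the signs of the four entries $\sqrt{\alpha s}$ and $\sqrt{\beta s}$. Consequently
\begin{equation}\label{boostL}
  \RGA(C_{\alpha,\beta})=I+L(\alpha s,\beta s,\alpha\beta),
\end{equation}
and for these parameters $\tau=2\alpha\beta s=2\sqrt{pqr}$.

\begin{definition}
An $n\times n$ PD matrix $G$, partitioned according to $V_1,V_2,V_3$, is an {\em inflation} if each off-diagonal block is constant and each diagonal block has constant row sums. With $F=PN^{-1/2}$, we call it an inflation of the $3\times3$ PD matrix $C=F^TGF$.
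\end{definition}

Every $3\times 3$ PD matrix $C$ has an inflation, for instance $FCF^T+I-FF^T$.

\begin{lemma}\label{inflate}
If $G$ is an inflation of $C$, then $R$ is an inflation, and the matrix $L$ of \eqref{agg} equals $\RGA(C)-I$.
\end{lemma}

\begin{proof}
The columns of $F$ are orthonormal and span an invariant subspace of $G$. Hence $G=FCF^T+T$, where $T$ is symmetric and its kernel is the range of $F$. The off-diagonal blocks of $T$ are constant and have zero row sums, so $T$ is block diagonal. Its pseudoinverse $T^+$ is then block diagonal too, and $G^{-1}=FC^{-1}F^T+T^+$ is an inflation of $C^{-1}$.

It follows that $A_{ij}=\RGA(C)_{ab}/(n_an_b)$ for $i\in V_a$, $j\in V_b$, $a\ne b$. As $A\one=\one$, the matrix $A$ is an inflation. By the first paragraph, applied to $A$, its inverse $R$ is an inflation and $F^TRF=(F^TAF)^{-1}$. The last equation says that $Q=P^TAP$. So $L$ and $\RGA(C)-I$ agree off the diagonal, and both have zero row sums.
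\end{proof}

By \eqref{B12}, \eqref{detQ} and \eqref{boostL}, every inflation of $C_{\alpha,\beta}$ has $B_{12}=-f_{k,l,m}(\alpha,\beta)$, where
\begin{equation}\label{f}
  f_{k,l,m}(\alpha,\beta)=
  \frac{kl\,\alpha\beta\,(m-2s)}
  {klm+lm\,\alpha(\alpha+2)+km\,\beta(\beta+2)+kl\,s(s-2)+2n\alpha\beta s}
\end{equation}
with $s=\alpha+\beta+2$ and $n=k+l+m$. For $m\ge5$ we define
\begin{equation}\label{mu}
  \mu(k,l,m)=\max\Big\{f_{k,l,m}(\alpha,\beta)\ \Big|\ \alpha,\beta\ge0,\ \alpha+\beta\le\frac{m-4}2\Big\}.
\end{equation}
The function vanishes on the boundary of this triangle and is positive inside, so $\mu(k,l,m)>0$ and every maximizer is interior.

The matrix in \eqref{example} is $C_{1,1}$. Its inflations with $k=l=1$ have $R_{12}=-(n-10)/(15n-6)$, which tends to $-1/15$.

\section{The $n\times n$ case}

We return to an arbitrary PD matrix $G$. The next proposition is the central step. Together with Lemmas~\ref{three} and~\ref{inflate}, it shows that whenever $B_{12}$ is negative, all nine block sums of $R$ are reproduced by an inflation.

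\begin{proposition}\label{key}
If $B_{12}<0$, then $p,q>r>0$ and $\tau\ge2\sqrt{pqr}$.
\end{proposition}

\begin{proof}
Since $L\succeq0$, we have $\tau\ge0$, and \eqref{B12} gives $mr>\tau$. Hence $r>0$, and $h:=\tau/r$ satisfies $0\le h<m$. The nonnegative numbers $p-r$ and $q-r$ have product $\tau+r^2>0$, so both are positive.

Consider the open segment
\[
  \Lambda=\{(v_1,v_2,1)\mid v_1,v_2>0,\ \ pv_1+qv_2=pq/r\},
\]
and note that $pq/r=p+q+h$. On the closure of $\Lambda$ we have $rv_2=p-rpv_1/q$, and therefore $(Lv)_1=(p-r)v_1+rv_2-p=\tau v_1/q$. Computing the other two coordinates in the same way gives
\begin{equation}\label{online}
  Lv=\Big(\frac{\tau}{q}v_1,\ \frac{\tau}{p}v_2,\ -h\Big),\qquad
  Qv=\Big(\big(k+\tfrac{\tau}{q}\big)v_1,\ \big(l+\tfrac{\tau}{p}\big)v_2,\ m-h\Big).
\end{equation}
Thus every point of $\Lambda$ is admissible, and $\Phi$ is constant on $\Lambda$, with value
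\[
  \Phi_0=\tau\Big(\frac1r-\frac1p-\frac1q\Big)=\frac{\tau^2}{pqr}.
\]

We claim that neither endpoint of $\Lambda$ has its lift in $\K$. By symmetry it suffices to treat $v=(q/r,0,1)$. Suppose that $\hat v\in\K$. Then $\hat v$ is nonnegative and has average zero on $V_2$, so it vanishes on $V_2$. By \eqref{lift} and \eqref{online}, $A\hat v$ is positive outside $V_2$. Lemma~\ref{trace}(a) now shows that the zero set of $\hat v$ is exactly $V_2$, and that $G$ is block diagonal with respect to $V_2$ and its complement. The same is then true of $R$, which contradicts $B_{12}<0$.

Next we join $\one$ to $\Lambda$. Let $v(t)=(t,1,1)$ for $1\le t\le t_*:=1+h/p$, so that $v^*:=v(t_*)$ lies in $\Lambda$. These vectors are admissible by convexity. From $Lv(t)=(t-1)(p-r,r,-p)$ we obtain
\begin{equation}\label{first}
  \Phi(v(t))=(p-r)\frac{(t-1)^2}{t}.
\end{equation}
This increases with $t$, so it is at most $\Phi(v^*)=\Phi_0$.

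If $\Phi_0<4$, Lemma~\ref{path}(b) places the lift of every point of $\Lambda$ in $\K^\circ$. Since $\K$ is closed, the lifts of the endpoints then lie in $\K$, contrary to the claim. Hence $\Phi_0\ge4$.
\end{proof}

\begin{proposition}\label{rigid}
If $B_{12}<0$ and $\tau=2\sqrt{pqr}$, then $G$ is diagonally congruent to an inflation.
\end{proposition}

\begin{proof}
We keep the notation of the preceding proof. Now $\Phi=4$ on $\Lambda$, and $h>0$. By \eqref{first}, for $v=v^*$ the function $\theta\mapsto\Phi((1-\theta)\one+\theta v)$ is less than $4$ on $[0,1)$ and has positive derivative at $\theta=1$. This function depends smoothly on $v\in\Lambda$ and always equals $4$ at $\theta=1$. It therefore remains less than $4$ on $[0,1)$ for all $v\in\Lambda$ near $v^*$. For such $v$, Lemma~\ref{path}(b) and the closedness of $\K$ give $\hat v\in\K$.

The set $\{v\in\overline\Lambda\mid\hat v\in\K\}$ is thus a closed segment that contains a neighborhood of $v^*$ in $\Lambda$ and omits the endpoints of $\Lambda$. Its own endpoints $v',v''$ are admissible, and their lifts lie in $\K\setminus\K^\circ$. We label them so that $v'_1>t_*$, and then
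\[
  v'_1>v'_3=1>v'_2 .
\]
Lemma~\ref{path}(a) gives $\hat v=Pv$ for $v=v'$ and $v=v''$, and the same holds for $v=\one$. These three vectors span $\R^3$, because $h>0$ means that $\one$ is not on the line containing $\Lambda$. Hence $\hat v=Pv$ for all $v$, and \eqref{lift} becomes
\begin{equation}\label{equit}
  \sum_{j\in V_b}A_{ij}=\frac{Q_{ab}}{n_a}\qquad(i\in V_a).
\end{equation}

By Lemma~\ref{path}(a) again, the skew-symmetric matrix with entries $(v'_a-v'_b)G_{ij}$, for $i\in V_a$ and $j\in V_b$, has rank two. Its entries can therefore be written as $\det(\xi_i,\xi_j)$ with $\xi_i\in\R^2$. These determinants vanish within each class, so $\xi_i=u_i\eta_a$ for $i\in V_a$, with $u_i\in\R$ and $\eta_a\in\R^2$. As the $v'_a$ are distinct, we obtain
\[
  G=G_0+E,\qquad E=\Diag(u)PgP^T\Diag(u),
\]
where $G_0$ is the block-diagonal part of $G$ and $g$ is a symmetric $3\times3$ matrix with zero diagonal.

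Put $z=G_0^{-1}u$, so that $G_0^{-1}\Diag(u)P=\Diag(z)P$. The identity
\[
  G^{-1}=G_0^{-1}-G_0^{-1}(E-EG^{-1}E)G_0^{-1}
\]
shows that $G^{-1}=G_0^{-1}+\Diag(z)Pg'P^T\Diag(z)$ for some $3\times3$ matrix $g'$. For $a\ne b$, equation \eqref{equit} now reads
\[
  u_iz_i\;g_{ab}\,g'_{ab}\sum_{j\in V_b}u_jz_j=\frac{Q_{ab}}{n_a}\qquad(i\in V_a).
\]
The right side is nonzero, since $Q_{ab}$ is one of $r,-p,-q$. So $u\circ z$ is a nonzero constant on each class. Let $D=\Diag(u)^{-1}$. The off-diagonal blocks of $DGD$ are constant, and $DG_0D(u\circ z)=Du=\one$ shows that its diagonal blocks have constant row sums.
\end{proof}

These propositions lead to the main result.

\begin{theorem}\label{main}
Let $V_1,V_2$ be disjoint nonempty subsets of $\{1,\dots,n\}$ of sizes $k,l$, and let $m=n-k-l$. As $G$ ranges over all real symmetric positive-definite $n\times n$ matrices,
\[
  \min_G\ \sum_{i\in V_1}\sum_{j\in V_2}\IRGA(G)_{ij}=
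  \begin{cases}0,& m\le4,\\ -\mu(k,l,m)<0,& m\ge5,\end{cases}
\]
where $\mu$ is given by \eqref{f} and \eqref{mu}. For $m\ge5$, the minimizers are exactly the matrices diagonally congruent to an inflation of $C_{\alpha,\beta}$, where $(\alpha,\beta)$ is a maximizer in \eqref{mu} and the classes are $V_1$, $V_2$ and the remaining indices.
\end{theorem}

\begin{proof}
The sum is zero for $G=I$. If $m=0$, it equals $k-\sum_{i,j\in V_1}R_{ij}$, which is nonnegative by \eqref{basic}. Assume then that $m\ge1$, so that the sum is $B_{12}$. For $m\ge5$ we have seen that the matrices in the statement attain $-\mu(k,l,m)$.

Suppose that $B_{12}<0$. By Proposition~\ref{key} we may put
\[
  s=1+\sqrt{1+p+q},\qquad \alpha=p/s>0,\qquad\beta=q/s>0 .
\]
Then $s(s-2)=p+q$, so $s=\alpha+\beta+2$. For fixed $p$ and $q$, the expression $\tau-2\sqrt{pqr}$ is strictly decreasing in $r$ and vanishes at $r=\alpha\beta$. Proposition~\ref{key} therefore gives $r\le\alpha\beta$, and so
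\begin{equation}\label{num}
  0<mr-\tau=r(m+p+q)-pq\le\alpha\beta(m-2s).
\end{equation}
In particular $m>2s>4$. This settles the case $m\le4$, and it shows that $(\alpha,\beta)$ lies in the triangle of \eqref{mu}.

Let $Q_0=N+L(p,q,\alpha\beta)$, which is PD by \eqref{boostL} and Fiedler's inequality. With $e=(1,-1,0)^T$ we have $Q=Q_0+(\alpha\beta-r)ee^T$, so $\det Q\ge\det Q_0$. Since $\det Q_0$ is the denominator in \eqref{f}, it follows from \eqref{B12} and \eqref{num} that
\[
  -B_{12}\le f_{k,l,m}(\alpha,\beta)\le\mu(k,l,m).
\]

If equality holds throughout, then $(\alpha,\beta)$ is a maximizer and $r=\alpha\beta$. By Proposition~\ref{rigid}, $G$ is diagonally congruent to an inflation of some $C$. By Lemmas~\ref{inflate} and~\ref{three}, there is a nonsingular $\Diag(\delta)$ with $\Diag(\delta)C\Diag(\delta)=C_{\alpha,\beta}$. Congruence by $\Diag(P\delta)$ turns the inflation of $C$ into an inflation of $C_{\alpha,\beta}$.
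\end{proof}

The case $k=l=1$, $m\le4$ recovers the double stochasticity proved in \cite{uw19} for $n\le4$ and in \cite{uw26} for $n\le6$. In higher dimensions we obtain the following, where $\|R\|_\infty=\max_i\sum_j|R_{ij}|$.

\begin{corollary}\label{cor}
Let $n\ge7$, and let $G$ range over the PD matrices of order $n$.
\begin{enumerate}[(a)]
\item The least possible entry of $\IRGA(G)$ is $-c_n$, where
\[
  c_n=\max_{1\le\sigma\le(n-4)/2}\frac{(\sigma-1)^2(n-4-2\sigma)}{2\sigma(n\sigma^2+n-4)} .
\]
The sequence $c_n$ increases strictly to
\[
  c_\infty=\max_{\sigma\ge1}\frac{(\sigma-1)^2}{2\sigma(\sigma^2+1)}=0.0674\ldots .
\]
\item The largest possible value of $\|\IRGA(G)\|_\infty$ is
\[
  \gamma_n=1+2\max_{1\le l\le n-6}\mu(1,l,n-1-l).
\]
With $\varphi=(1+\sqrt5)/2$, we have $\gamma_n\le1+\frac12\varphi^{-5/2}\sqrt n$ and $\gamma_n/\sqrt n\to\frac12\varphi^{-5/2}=0.1501\ldots$.
\item For $k,l\ge1$, some $\IRGA(G)$ has a $k\times l$ submatrix with all entries negative if and only if $k+l\le n-5$.
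\end{enumerate}
\end{corollary}

\begin{proof}
(a) The diagonal of $R$ is positive, so the least possible entry is $-\mu(1,1,n-2)$. For $k=l=1$, the denominator in \eqref{f} is
\[
  m+(m+1)s(s-2)+2(ns-m)\alpha\beta .
\]
For fixed $s<m/2$, the quotient therefore increases with $\alpha\beta$ and is largest when $\alpha=\beta$. Put $\alpha=\beta=(\sigma-1)/2$. The numerator becomes $(\sigma-1)^2(n-4-2\sigma)/4$ and the denominator becomes $\sigma(n\sigma^2+n-4)/2$, which gives $c_n$.

For fixed $\sigma>1$, the ratio $(n-4-2\sigma)/(n\sigma^2+n-4)$ increases strictly with $n$ to $1/(\sigma^2+1)$. This gives the monotonicity and the limit. The maximum defining $c_\infty$ occurs at the positive root $\sigma\approx3.383$ of $\sigma^3-3\sigma^2-\sigma-1$.

(b) Since each row sums to one,
\[
  \sum_j|R_{ij}|=\max_{V\not\ni i}\Big(1-2\sum_{j\in V}R_{ij}\Big),
\]
and the formula for $\gamma_n$ follows from Theorem~\ref{main}. To estimate it, divide the numerator and denominator of $f_{1,l,m}$ by $lm$. Using $s-2\ge\beta$ and $n/(lm)\ge1/l+1/m\ge4/n$, and then the arithmetic--geometric mean inequality, we get
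\[
  f_{1,l,m}(\alpha,\beta)\le\frac{\alpha\beta}{(1+\alpha)^2+4(1+2\alpha)\beta^2/n}
  \le\frac{\sqrt n}{4}\cdot\frac{\alpha}{(1+\alpha)\sqrt{1+2\alpha}} .
\]
The last fraction is largest when $\alpha^2=\alpha+1$, that is, at $\alpha=\varphi$, where it equals $\varphi^{-5/2}$. This proves the upper bound.

Now take $l=\lfloor n/2\rfloor$, $m=n-1-l$, $\alpha=\varphi$ and $\beta=\frac12\sqrt{\varphi n}$. For large $n$ this point lies in the triangle of \eqref{mu}. After division by $lm$, the numerator of $f_{1,l,m}$ is $(1+o(1))\frac12\varphi^{3/2}\sqrt n$ and the denominator tends to $2\varphi^4$. This proves the limit.

(c) A negative submatrix avoids the diagonal and has a negative sum, so $n-k-l\ge5$ by Theorem~\ref{main}. Conversely, let $n-k-l\ge5$ and take a minimizing inflation. By Lemma~\ref{inflate}, the block $V_1\times V_2$ of its IRGA is constant, and its sum is negative.
\end{proof}

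\begin{remark}
For $\lambda\in\R^n$, the diagonal of $X=G\Diag(\lambda)G^{-1}$ is $A\lambda$. Corollary~\ref{cor} thus gives, for $n\ge7$, the best constants in two eigenvalue estimates:
\[
  \max_i|\lambda_i|\le\gamma_n\max_i|X_{ii}|,
  \qquad\text{and}\qquad
  \min_i\lambda_i\ge-c_n\tr X\quad\text{if all }X_{ii}\ge0 .
\]
In the first dimension where negative entries occur, $c_7\approx9.35\times10^{-4}$. The entry $-1/1155\approx-8.66\times10^{-4}$ found in \cite[Example~3.9]{uw26} is therefore already close to the worst possible.
\end{remark}

\section{Discussion}

Theorem~\ref{main} shows that the threshold $n=6$ is one instance of a property that holds in all dimensions. An off-diagonal block of the IRGA of a real PD matrix has a nonnegative sum whenever at most four indices lie outside its rows and columns. Once five or more lie outside, the sum can be negative, and the worst cases all come from the two-parameter family \eqref{boost}. The practical effect depends on how the IRGA is used. No single entry falls below $-0.0675$, but the negative entries of one row can have a total of order $\sqrt n$.

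The argument has two limitations. It uses the fact that $G$ is real to make the multiplicity of $-1$ even in Lemma~\ref{trace}, and we make no claim about complex Hermitian matrices. It also uses a partition into three classes, so it does not give the minimum for a block whose row and column sets overlap, which in general involves four. It would be interesting to know whether that minimum can likewise be computed from matrices of a fixed small order.

\begin{thebibliography}{9}

\bibitem{bristol}
E.~Bristol, \emph{On a new measure of interaction for multivariable process control}, IEEE Trans. Automat. Control \textbf{11} (1966), 133--134.

\bibitem{f61}
M.~Fiedler, \emph{\"Uber eine Ungleichung f\"ur positiv definite Matrizen}, Math. Nachr. \textbf{23} (1961), 197--199.

\bibitem{f64}
M.~Fiedler, \emph{Relations between the diagonal elements of two mutually inverse positive definite matrices}, Czechoslovak Math. J. \textbf{14} (1964), 39--51.

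\bibitem{js}
C.~R. Johnson and H.~M. Shapiro, \emph{Mathematical aspects of the relative gain array $(A\circ A^{-T})$}, SIAM J. Algebraic Discrete Methods \textbf{7} (1986), 627--644.

\bibitem{u23}
J.~Uhlmann, \emph{Partial proof of a conjecture with implications for spectral majorization}, arXiv:2309.01302 (2023).

\bibitem{uw19}
J.~Uhlmann and J.~Wang, \emph{On radically expanding the landscape of potential applications for automated proof methods}, SN Computer Science \textbf{2} (2021), 259; arXiv:1906.00931.

\bibitem{uw26}
J.~Uhlmann and J.~Wang, \emph{Entrywise nonnegativity of the inverse relative gain array in dimension six}, arXiv:2609.35558 (2026).

\end{thebibliography}

\end{document}
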